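# LEARNING MATCHING DUALS WITH NEARLY OPTIMAL ℓ₀ ERROR IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A warm-starting algorithm benefits from a prediction that is close to *any* optimal solution, so a learner should measure distance to the whole set of optima. For duals of bipartite min-cost perfect matching, a recent paper solves this learning problem for the ℓ₁ error. It proves NP-hardness for the smaller ℓ₀ error and asks whether that case can be approximated efficiently. We give a randomized polynomial-time algorithm with approximation ratio $2^{O(\sqrt{\log(nk)\log\log(nk)})}\log C$, for $n$ vertices, $k$ samples and costs at most $C$. The algorithm applies to arbitrary systems of difference constraints. In particular, it improves the polynomial-time ratio for length-bounded cut from $O(n^{2/3})$ to $n^{o(1)}$. We also show that maximum flow behaves differently: learning with the ℓ₁ error has an $O(n)$-approximation, but is NP-hard to approximate within $n^{1-\epsilon}$, even with two samples.

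## 1 INTRODUCTION

Suppose you solve an assignment problem every day, and each day the costs at a few vertices change drastically. A good predicted dual solution then has a few wrong coordinates, but these may be wrong by a lot. The warm-starting algorithm of Chen et al. (2022) pays only for the *number* of wrong coordinates. To learn a prediction for it from samples $I_1,\dots,I_k$, you would like to minimize

$$\frac1k\sum_{j=1}^k\min\{\|\hat y-y\|_0 : y\text{ is an optimal integral dual for }I_j\}.\tag{$*$}$$

The paper *Learning Better Predictions for Warm-Starting Algorithms* (Anonymous, 2026), which we call LBP, minimizes the ℓ₁ version of (∗) in almost-linear time (its Theorem 3). It also proves that minimizing (∗) is NP-hard (its Theorem 5), and leaves approximation as its first open problem. This is the question we address:

*How close to the best ℓ₀ error can a polynomial-time learner get?*

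### 1.1 Brief summary of our contributions

- For integral duals of bipartite min-cost perfect matching:
  - A polynomial-time learner whose ℓ₀ error is within a factor $(nk)^{o(1)}\log C$ of optimal (Theorem 8).
  - The same type of guarantee for destroying all negative cycles of a digraph, and hence for length-bounded cut (Theorem 7).
- For integral maximum flows with the ℓ₁ error:
  - The best polynomial-time ratio has exponent exactly 1 in $n$, unless P = NP (Theorem 10). Theorem 7 of LBP gives NP-hardness of exact optimization.

**Main conceptual contribution.** We use a tree-shaped linear relaxation. Each node splits an unknown dual solution into two parts: the values near that of a random *anchor* vertex, and the rest. The first part has a small range, while the second rarely contains the values of vertices close to the anchor. Either property is progress for rounding. The useful anchors depend on the fractional solution, and there are too many to include them all. We show that a log-sum-exp objective keeps the solution stable enough that only polynomially many are ever needed.

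### 1.2 Related work

Dinitz et al. (2021) introduced learned duals for matching, and Davies et al. (2023) warm-start maximum flow. Sakaue & Oki (2023) learn fractional predictions close to sets of optima, using a convex loss.

Deleting arcs to destroy all negative cycles was studied by Bérczi et al. (2022) in parameterized complexity. It contains feedback arc set, which has an $O(\log n\log\log n)$-approximation (Even et al., 1998). It also contains length-bounded cut. For that problem the best published polynomial-time ratio in terms of $n$ that we know is $O(n^{2/3})$, which matches the gap of the natural LP (Baier et al., 2010; see also Lee, 2017). On the negative side, the reduction from feedback arc set in LBP preserves gaps. Together with the hardness of directed feedback vertex set (OpenAI, 2026), it makes every constant ratio for (∗) NP-hard.

Several of our tools are borrowed. The network joining a prediction to $k$ copies of the graph comes from LBP, as does the idea of minimizing constraint violations for flows. Scaling of potentials follows Goldberg (1995). Clustering by random shifts is due to Linial & Saks (1993) and Miller et al. (2013). Guruswami & Sinop (2012) solve only the part of a hierarchy that a rounding algorithm reads. We share their goal, but bound the work by a stability argument with multiplicative weights.

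### 1.3 Open problems

**A logarithmic ratio.** LBP singles out constant and logarithmic ratios as targets. Our ratio is subpolynomial for polynomially bounded costs, but it is larger than polylogarithmic. We also do not know how to remove the factor $\log C$.

**A practical learner.** Our running time is a polynomial of large degree, in contrast to the almost-linear time available for ℓ₁.

## 2 BIPARTITE MIN-COST PERFECT MATCHING

Let $G$ be a bipartite graph on $n$ vertices that has a perfect matching. For edge costs $c$, let $\mathcal Y^*(c)$ be the set of integer vectors $y$ maximizing $\sum_v y_v$ subject to $y_u+y_v\le c_{uv}$ on all edges.

**Problem 1 (Learning duals with ℓ₀ error).** *Given $G$ and cost vectors $c^1,\dots,c^k$ with entries in $\{0,\dots,C\}$, where $C\ge2$, find $\hat y\in\mathbb Z^n$ minimizing (∗).*

### 2.1 From learning to negative cycles

Consider a digraph with vertex set $V$ and integer weights $w$, in which every arc is *soft* or *hard*. A vector $x$ *satisfies* the arc $e=(u,v)$ if $x_v-x_u\le w_e$. A set of arcs can be satisfied exactly when it has no negative cycle, and shortest paths then provide an integer solution.

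**Problem 2 (Negative cycle deletion).** *Given that the hard arcs form no negative cycle, delete the minimum number* OPT *of soft arcs so that no negative cycle remains.*

Problem 1 reduces to Problem 2. Negate the dual variables on the left side of $G$, and fix an optimal matching $M^j$ for each $c^j$. By complementary slackness, $\mathcal Y^*(c^j)$ becomes the set of integer solutions of

$$x_v-x_u\le c^j_{uv}\ \text{ for all edges }uv,\qquad x_u-x_v\le-c^j_{uv}\ \text{ for }uv\in M^j,$$

where $u$ denotes the left endpoint. Represent these constraints by hard arcs on a $j$-th copy of the vertices. Add a copy $0$ for the prediction, and join $v^0$ and $v^j$ by two opposite soft arcs of weight zero. Exactly one of the two is violated when the values differ, and neither otherwise. Thus OPT is $k$ times the optimum of (∗), and a deletion set $F$ gives a prediction with error at most $|F|/k$.

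We first treat *unit instances*, whose arcs are negative, zero or positive, with weights $-1$, $0$ or $1$. Let $N$ bound the number of vertices and the number of arcs. We may assume that $N$ exceeds any fixed constant. With logarithms to base 2, put

$$\Lambda=\lceil\log N\rceil,\quad Q=40\Lambda,\quad h=\left\lceil\sqrt{\tfrac{\log N}{\log\log N}}\right\rceil,\quad B=\max\{\lceil N^{1/(h-1)}\rceil,\,Q^{2h+2}\}.$$

Then $B=2^{O(\sqrt{\log N\log\log N})}\le N\le B^{h-1}$, $B^h=N^{O(1)}$ and $5\le h\le\Lambda$. Also, $B$ exceeds any fixed power of $\Lambda$.

**Lemma 3.** *For a unit instance, one can find in expected polynomial time a set $F$ of soft arcs with $\mathbb E|F|\le2B^8\,\mathrm{OPT}$, such that every cycle avoiding $F$ has at most $B^6$ times as many negative arcs as positive arcs.*

Sections 2.2 and 2.3 prove the lemma, and Section 2.4 removes the slack $B^6$. We use the scales

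$$T_i=B^{h-i+2},\qquad W_i=B^{h-i-5},\qquad\rho_s=B^{h-s-2},\qquad\beta_s=\frac{\rho_s}{BQ^s}.$$

For $s=i+j<2h$, the bound $B\ge Q^{2h+2}$ gives

$$\beta_{s+1}\ge4W_iB^{-j}\qquad\text{and}\qquad4T_i/\beta_{s+1}\le B^{j+7}.\tag1$$

### 2.2 The relaxation

The relaxation is indexed by a rooted tree. Each node $\nu$ has a *type* $(i,j)$, a depth $s=i+j$ and a *domain* $R_\nu\subseteq V$. The root has type $(0,0)$ and domain $V$. A node is *inner* if $i,j<h$. An inner node may have several nonempty *anchor sets* $S\subseteq R_\nu$. Each anchor set gives it a *near* child of type $(i+1,j)$ and a *far* child of type $(i,j+1)$.

There is a variable $\varepsilon_e\in[0,1]$ for each arc. It is zero on hard arcs, and $\sum_e\varepsilon_e$ is at most a given budget. Each node has variables $g_\nu(v),d_\nu(u,v)\in[0,N]$ and $a_\nu(v)\in[0,1]$, for all $u,v\in V$. Write

$$q_\nu(u,v)=d_\nu(u,v)+g_\nu(v)-g_\nu(u).$$

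The constraints at a node of type $(i,j)$ are as follows.

- **(R1)** $d_\nu$ is a pseudometric and $q_\nu\ge0$. At the root, $a_\nu\equiv1$.
- **(R2)** Every arc $e=(u,v)$ has $q_\nu(u,v)\le2T_i\varepsilon_e+2a_\nu(u)\mathbf 1_{[w_e=1]}$. If $w_e=-1$, then also $d_\nu(u,v)\ge a_\nu(v)-\varepsilon_e$.
- **(R3)** For every anchor set, each of $g_\nu,d_\nu,a_\nu$ is the sum of its counterparts at the two children.
- **(R4)** For every anchor set $S$ and every $v$, the far child satisfies
$$a_{\rm far}(v)\le\frac1{|S|}\sum_{z\in S}\min\{a_\nu(v),\,3d_\nu(z,v)/T_{i+1}\}.$$

With auxiliary variables for the minima, these constraints are linear.

**Lemma 4.** *For every tree, the relaxation is feasible with budget* OPT.

*Proof.* Take $x\in\{0,\dots,N-1\}^V$ satisfying all arcs outside an optimal deletion set, and let $\varepsilon$ indicate the violated arcs. We assign a random set of integers $I_\nu$ to each node, starting with $\{0,\dots,N-1\}$ at the root. Let $\operatorname{rk}_\nu(t)$ count the elements of $I_\nu$ smaller than $t$.

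For an anchor set $S$ of $\nu$, draw $z\in S$ uniformly and independently. The near child receives those $t\in I_\nu$ with $|\operatorname{rk}_\nu(t)-\operatorname{rk}_\nu(x_z)|\le T_{i+1}/3$. The far child receives the rest. Hence $|I_\nu|\le T_i$ at every node of type $(i,j)$. Set

$$g_\nu(v)=\mathbb E\operatorname{rk}_\nu(x_v),\quad d_\nu(u,v)=\mathbb E|\operatorname{rk}_\nu(x_u)-\operatorname{rk}_\nu(x_v)|,\quad a_\nu(v)=\Pr[x_v\in I_\nu].$$

Constraints (R1) and (R3) are immediate, and (R4) follows from Markov's inequality.

For (R2), note that $q_\nu(u,v)=2\,\mathbb E|I_\nu\cap[x_u,x_v)|\le2T_i$. If $e$ is satisfied, then $[x_u,x_v)$ is empty when $w_e\le0$, and contains no integer other than $x_u$ when $w_e=1$. Finally, a satisfied negative arc has $x_v<x_u$, so the two ranks differ whenever $x_v\in I_\nu$. □

Let $\operatorname{Ball}_\nu(r,\rho)=\{v\in R_\nu:d_\nu(r,v)\le\rho\}$. A feasible solution is *closed* if, for every inner node $\nu$ of depth $s$ and every $r\in R_\nu$, some anchor set $S$ *serves* $r$ in the following sense:

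- the domains of both children of $S$ contain $\operatorname{Ball}_\nu(r,\rho_s)$, and
- all but a $1/(2B)$ fraction of $S$ lies within distance $(B-1)\rho_s$ of $r$.

For $v$ in this ball, (R4) gives $a_{\rm far}(v)\le a_\nu(v)/(2B)+3B^{-j-2}$. Therefore

$$a_\nu(v)\le B^{-j}\quad\Longrightarrow\quad a_{\rm far}(v)\le B^{-j-1}.\tag2$$

**Lemma 5.** *A tree and a closed solution with $\sum_e\varepsilon_e\le\mathrm{OPT}$ can be computed in polynomial time.*

The proof is the stability argument, and is given in Appendix A.

### 2.3 Rounding

A walk from $u$ to $v$ *raises* a function $f$ by $f(v)-f(u)$. Removing $t$ arc occurrences from a walk cuts it into $t+1$ *pieces*, some of which may be single vertices.

**Lemma 6.** *Let $d$ be a pseudometric on $U\subseteq V$, and let $\eta,\theta>0$. Suppose that functions $f$ and $\varphi_r$ on $U$, for $r\in U$, satisfy $\varphi_r(v)\ge f(v)+\eta d(r,v)$ and $\varphi_r(r)=f(r)$. One can sample* windows *$U_r\subseteq U$ with these properties.*

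(a) *Every $v\in U_r$ has $d(r,v)\le(\Lambda+1)\theta/\eta$.*

(b) *Each vertex lies in at most 6 windows in expectation.*

(c) *Let $P$ be a walk in $U$. Suppose that, for every $r$, each arc of $P$ and each subwalk of $P$ inside $U_r$ raises $\varphi_r$ by at most $\theta/4$. Then, for some $t\ge0$, removing $t$ arcs cuts $P$ into pieces that each lie in a window, and $P$ raises $f$ by at most $(\Lambda+1)\theta-t\theta/2$.*

*Proof.* Draw independent $\sigma_r\in\{0,\dots,\Lambda\}$ with $\Pr[\sigma_r\ge b]=2^{-b}$ for $b=0,\dots,\Lambda$. Define

$$\psi=\min_r(\varphi_r-\theta\sigma_r),\qquad U_r=\{v:\varphi_r(v)-\theta\sigma_r\le\psi(v)+\theta\}.$$

We have $f-\Lambda\theta\le\psi\le f$, and (a) follows.

If $v\in U_r$ and $\sigma_r\le\Lambda-2$, then increasing $\sigma_r$ by two makes $r$ the unique minimizer at $v$. This decreases the probability of the outcome by a factor of at most 4, so such $r$ contribute at most 4 to (b). The others contribute at most $N2^{1-\Lambda}\le2$.

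For (c), let $r$ attain $\psi$ at the first vertex $u$, and take the maximal prefix inside $U_r$. If the prefix is the whole walk, it raises $\psi$ by at most $\theta/4$. Otherwise the next vertex $v$ satisfies

$$\psi(v)<\varphi_r(v)-\theta\sigma_r-\theta\le\psi(u)-\theta/2.$$

Remove the arc entering $v$ and repeat from $v$. Summing these bounds and using $f-\Lambda\theta\le\psi\le f$ proves (c). □

Fix a closed solution from Lemma 5 and put $\eta=1/(2h)$. At a node $\nu$ of type $(i,j)$, a walk is *light* if it avoids all deleted arcs and has at most $W_i$ positive arcs. Removing every $(\lfloor W_{i+1}\rfloor+1)$-st positive arc shows that

$$\text{removing fewer than }B\text{ arcs cuts a light walk into pieces with at most }W_{i+1}\text{ positive arcs each.}\tag3$$

We describe two recursive procedures. Each receives a node $\nu$ and a set $U\subseteq R_\nu$ on which $a_\nu\le B^{-j}$. Calls with empty $U$ are skipped. To *prune* $U$ is to delete all arcs inside $U$ with $T_i\varepsilon_e>\beta_{s+1}/4$. After pruning, (R2) and (1) give

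$$q_\nu(u,v)\le\beta_{s+1}\quad\text{for every arc }(u,v)\text{ of a light walk in }U.\tag4$$

**Procedure Flatten$(\nu,U,f)$.** It requires $f-g_\nu$ to be $(s+1)\eta$-Lipschitz on $U$ with respect to $d_\nu$. Since $(s+1)\eta\le1$, an arc $(u,v)$ raises $f$ by at most $q_\nu(u,v)$. The procedure guarantees that *every light walk in $U$ raises $f$ by at most $\beta_s$.* We prove this by induction as we describe the three cases.

*Case 1: $W_i<1$.* Choose a uniform offset $o\in[0,\beta_s)$. (As all values are rational, a finite grid of offsets suffices.) Delete every nonpositive arc inside $U$ that increases $\lfloor(f+o)/\beta_s\rfloor$. Light walks have no positive arcs, so the guarantee holds. By (R2), an arc is deleted with probability at most $2T_i\varepsilon_e/\beta_s$, and hard arcs are never deleted.

*Case 2: $W_i\ge1$ and $j=h$.* Delete all soft arcs inside $U$. By (R2) and (1), a light walk raises $f$ by at most $2W_iB^{-j}\le\beta_s$.

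*Case 3: otherwise.* The node is inner. Write $\beta'=\beta_{s+1}$ and prune $U$. Apply Lemma 6 with $d=d_\nu$, $\theta=\beta_s/(\Lambda+1)$ and

$$\varphi_r(v)=f(r)+g_\nu(v)-g_\nu(r)+(s+2)\eta\,d_\nu(r,v).$$

Its hypothesis follows from the Lipschitz condition. Each window $U_r$ has radius at most $2h\beta_s\le\rho_s$ around $r$. Take an anchor set serving $r$, and for each of its children $\mu$ put $f_\mu=g_\mu+(s+2)\eta\,d_\mu(r,\cdot)$. By (R3), $\varphi_r$ equals $f_{\rm near}+f_{\rm far}$ plus a constant. Choose a uniform residue $o$ modulo $B$, and let

$$U_r'=\{v\in U_r:\lfloor f_{\rm far}(v)/\beta'\rfloor\equiv o,\ o+1\text{ or }o+2\pmod B\}.$$

Call Flatten$({\rm near},U_r,f_{\rm near})$ and Flatten$({\rm far},U_r',f_{\rm far})$. Their requirements hold by closedness, (R3) and (2).

Consider a light walk inside $U_r$. Since $q_\mu\le q_\nu$, (4) shows that each of its arcs raises each $f_\mu$ by at most $\beta'$. By (3) and the near guarantee, the walk raises $f_{\rm near}$ by at most $2B\beta'$.

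The walk raises $f_{\rm far}$ by less than $(B+3)\beta'$. Otherwise it would pass from below to above one of the selected intervals $[b,b+3\beta')$. It would then have a subwalk inside that interval that starts below $b+\beta'$ and ends at or above $b+2\beta'$. This subwalk lies in $U_r'$ and contradicts the far guarantee.

So the walk raises $\varphi_r$ by at most $4B\beta'=4\beta_s/Q\le\theta/4$. By (4), the same bound holds for each arc of a light walk in $U$. Lemma 6(c) now gives the guarantee.

**Procedure Shrink$(\nu,U)$.** It requires that $\nu$ has type $(i,0)$, that $U$ has $d_\nu$-diameter at most $2B\rho_i$, and that $a_\nu\ge1-i/B$ on $U$. It guarantees that *every light walk in $U$ has fewer than $(Q^2B)^{h-i}$ negative arcs.*

If $i=h$, delete all negative arcs inside $U$. The diameter is at most $2/B$, so (R2) gives $\varepsilon_e\ge1-(h+2)/B\ge1/2$ for each of them.

If $i<h$, prune $U$. Apply Lemma 6 with $d=d_\nu$, $f=g_\nu$, $\varphi_r=g_\nu+\eta d_\nu(r,\cdot)$ and $\theta=\eta\rho_i/(\Lambda+1)$. The windows have radius at most $\rho_i$. For each window, take an anchor set serving $r$, and call Flatten$(\nu,U_r,\varphi_r)$ and Shrink$({\rm near},U_r)$. The second call is valid because $2\rho_i=2B\rho_{i+1}$ and, by (2), $a_{\rm near}\ge a_\nu-1/B$ on $U_r$.

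Since $\beta_i\le\theta/4$, Lemma 6(c) applies to every light walk in $U$. By (R1), such a walk raises $g_\nu$ by at least $-2B\rho_i$. Hence $t\le2(\Lambda+1)+8hB(\Lambda+1)$. Removing also the arcs from (3) leaves at most $t+B\le Q^2B$ pieces. Each lies in a window and is light for its near child. The guarantee follows by induction, counting each removed arc as negative.

*Proof of Lemma 3.* If there is no negative cycle, return $F=\emptyset$. Otherwise call Shrink$({\rm root},V)$, which is valid since $N\le B^{h-1}=B\rho_0$.

Consider a remaining cycle with $p\ge1$ positive arcs. Traversing it $W_0$ times gives a concatenation of $p$ light walks. So the cycle has at most $p(Q^2B)^h/W_0\le pB^6$ negative arcs. If $p=0$, any number of traversals is light, so the cycle has no negative arcs.

To bound the cost, fix a vertex $u$. Give a call of type $(i,j)$ *mass* $B^j$ if its set contains $u$, and mass zero otherwise. A call creates at most 6 windows containing $u$ in expectation, and a far call retains $u$ with probability $3/B$. Its immediate subcalls therefore have expected total mass at most $6(1+3)=24$ times its own. The recursion depth is at most $2h$, so the expected total mass of all calls is at most $24^{2h+1}\le B$. In particular, the expected number of calls is at most $NB$.

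By (1) and the deletion rules, a call deletes a given soft arc $e=(u,v)$ with probability at most $B^7\varepsilon_e+B^{-h}$ times its mass. The term $B^{-h}$ accounts for Case 2. Thus

$$\mathbb E|F|\le B^8\,\mathrm{OPT}+NB^{1-h}\le2B^8\,\mathrm{OPT}.\qquad\square$$

### 2.4 Learning algorithm for matching with ℓ₀ error

Write $\alpha(x)$ for a factor of the form $2^{O(\sqrt{\log x\log\log x})}$.

**Theorem 7.** *Consider Problem 2 with $M$ vertices and arcs in total, and weights of absolute value at most $C$, where $C\ge2$. A feasible deletion set of expected size at most $\alpha(M)\log C\cdot\mathrm{OPT}$ can be found in expected time polynomial in $M$ and $\log C$.*

*Proof.* Use Lemma 3 with $N=O(M^2)$, and let $K=B^6$. We maintain a rational vector $x$ and a number $\Delta>0$ such that every undeleted arc $e=(u,v)$ has reduced weight $\tilde w_e=w_e+x_u-x_v\ge-\Delta$. Initially $x=0$ and $\Delta=C$.

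In one phase, let $w'_e$ be $\lceil2\tilde w_e/\Delta\rceil$ clamped to $[-1,|V|]$. A simple cycle that is negative under $w'$ has no arc of weight $|V|$, so it is also negative under $\tilde w$ and under $w$. Subdivide each positive arc into $w'_e$ unit arcs. Keep the first one soft if $e$ is soft, and make all others hard. This unit instance has optimum at most OPT. Delete the arcs chosen by Lemma 3.

The remaining graph has no negative cycle when its positive $w'$-weights are multiplied by $K$. Shortest paths thus give $z$ with $z_v-z_u\le-1$ when $w'_e=-1$, and $z_v-z_u\le Kw'_e$ otherwise. Add $\Delta z/(2K)$ to $x$. If $w'_e=-1$, the new reduced weight is at least $-\Delta+\Delta/(2K)$. Otherwise it exceeds $(w'_e-1)\Delta/2-w'_e\Delta/2=-\Delta/2$. So we may multiply $\Delta$ by $1-1/(2K)$.

After $O(K\log(MC))$ phases we have $\Delta<1/|V|$. Every remaining simple cycle then has integer weight greater than $-1$. All numbers have polynomial bit length, and the expected number of deletions is $O(B^{14}\log(MC))\,\mathrm{OPT}$. □

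The reduction of Section 2.1 has $M=O(n^2k)$, which gives our main result.

**Theorem 8.** *For Problem 1, one can compute in expected polynomial time an integral prediction whose expected error is at most $\alpha(nk)\log C$ times the optimum.*

Theorem 7 also covers length-bounded cut, where one must cut all $s$–$t$ paths with at most $L<n$ arcs. Make the given arcs soft with weight one, and add a hard arc from $t$ to $s$ of weight $-L-1$. This yields ratio $\alpha(n)$. For undirected graphs, replacing each edge by two arcs loses a factor of at most two.

## 3 MAXIMUM FLOW

For a network on $n$ vertices with integer capacities $c$, let $\mathcal F^*(c)$ be the set of its integral maximum $s$–$t$ flows.

**Problem 9 (Learning flows with ℓ₁ error).** *Given capacity vectors $c^1,\dots,c^k$ on one network, find a nonnegative integer vector minimizing the average ℓ₁ distance to the sets $\mathcal F^*(c^j)$.*

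LBP shows that Problems 1 and 9 are both NP-hard. Their approximability turns out to be very different.

**Theorem 10.** *Problem 9 has a polynomial-time $9n$-approximation. For every fixed $\epsilon>0$, it is NP-hard to approximate within $n^{1-\epsilon}$, even with $k=2$ and capacities in $\{0,1,2\}$.*

The proof is in Appendix B.

## REFERENCES

Anonymous. Learning better predictions for warm-starting algorithms. Submission to ICLR 2027, 2026.

G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 2010.

K. Bérczi, A. Göke, L. M. Mendoza-Cadena, and M. Mnich. Resolving infeasibility of linear systems: A parameterized approach. arXiv:2209.02017, 2022.

J. Y. Chen, S. Silwal, A. Vakilian, and F. Zhang. Faster fundamental graph algorithms via learned predictions. *ICML*, 2022.

S. Davies, B. Moseley, S. Vassilvitskii, and Y. Wang. Predictive flows for faster Ford-Fulkerson. *ICML*, 2023.

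M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. *NeurIPS*, 2021.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.

A. V. Goldberg. Scaling algorithms for the shortest paths problem. *SIAM J. Comput.*, 1995.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami and A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. *FOCS*, 2012. arXiv:1207.4372.

E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017. arXiv:1607.05133.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

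S. Sakaue and T. Oki. Rethinking warm-starts with predictions: Learning predictions close to sets of optimal solutions for faster L-/L♮-convex function minimization. *ICML*, 2023.

## A PROOF OF LEMMA 5

We try the budgets $0,1,\dots,N$ in order. For each, we grow a tree from the root, and abandon the budget if the relaxation becomes infeasible. By Lemma 4, the budget OPT is never abandoned. It remains to show that each attempt ends in polynomial time, either by infeasibility or with a closed solution. Put

$$t_{\max}=NB^{30h},\qquad\gamma=B^{-2},\qquad E=B^6.$$

**The objective.** A *pair* is $(\nu,v)$ with $v\in R_\nu$. Its *child pairs* are the pairs $(\mu,v)$ where $\mu$ is a child of $\nu$. A pair at depth $s$ has $2h$ *terms* $(\nu,v,p)$, for $0\le p<2h$. For a term and a point of the relaxation, define

$$Z=\sum_{z\in R_\nu}e^{-d_\nu(v,z)/(\rho_sQ^p)},\qquad\pi(z)=\frac{e^{-d_\nu(v,z)/(\rho_sQ^p)}}Z,$$

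with $\pi(z)=0$ outside $R_\nu$. Note that $1\le Z\le N$. Each term has a weight $\omega$, initially $B^{-15s}$. The objective is the convex function $\Phi=\sum\omega\ln Z$, summed over all current terms.

**The construction.** Each round $t=0,1,\dots$ has three steps.

1. Find a feasible point minimizing $\Phi$ to within $1/(4t_{\max})$. The ellipsoid method finds such a rational point in polynomial time, since the polytope is explicit and $\Phi$ is convex and computable to any precision (Grötschel et al., 1988). A subscript $t$ denotes a value at this step. For each term, write $H(t,t')=\|\sqrt{\pi_t}-\sqrt{\pi_{t'}}\|_2$.

2. Each term divides time into *epochs*, the first of which starts when the term first appears in Step 1. Suppose its current epoch started in round $t_0$ and $H(t_0,t)>\gamma$. Then end that epoch, start a new one at $t$, and multiply the term's weight by $1+B^{-5}$. To allow finite precision, the test may also fire when $H(t_0,t)\ge\gamma/2$.

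3. For every inner $\nu$ and $r\in R_\nu$, choose an even $p\in[0,2h-2]$ such that $\rho=\rho_sQ^p$ and $Y=\operatorname{Ball}_\nu(r,\rho)$ satisfy
$$|\operatorname{Ball}_\nu(r,Q^2\rho)|\le B|Y|.$$
Such a $p$ exists because $B^h\ge N$. The *label* of $r$ is $(p,\lfloor\log|Y|\rfloor)$. An anchor set of $\nu$ *suits* $r$ if it carries this label and all but a $1/(2B)$ fraction of it lies within distance $4\Lambda\rho$ of $r$.

   Stop if every $(\nu,r)$ has a suiting set whose two children both have $\operatorname{Ball}_\nu(r,\rho_s)$ in their domains. The solution is then closed, as $4\Lambda\rho\le(B-1)\rho_s$.

   Otherwise pick one failing $(\nu,r)$ and a set that suits $r$. If there is none, create the anchor set $Y$ with the label of $r$. Add $\operatorname{Ball}_\nu(r,\rho_s)$ to the domains of the two children.

Every round except the last adds a pair, and constraints are never removed.

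For $u\in Y$, the terms $(\nu,u,p)$ and $(\nu,u,p+1)$ satisfy

$$Z\le2B|Y|.\tag5$$

Indeed, vertices of $R_\nu$ outside $\operatorname{Ball}_\nu(r,Q^2\rho)$ are at distance at least $\Lambda Q\rho$ from $u$. They contribute at most $Ne^{-\Lambda}\le1$ in total.

**Claim 11.** *As long as every term has had at most $E$ epochs, every pair has at most $2B^{14}$ child pairs.*

*Proof.* Fix $\nu$. We first show that during one epoch of $(\nu,u,p)$, at most one anchor set containing $u$ is created with any given label $(p,b)$.

Suppose that $S\ni u$ is created in round $t$. Every $z\in S$ is then within $2\rho$ of $u$, so (5) gives $\pi_t(z)\ge1/(15B|S|)$. Let $t'$ be a later round of the same epoch, so that $H(t,t')\le2\gamma$. If $z\in S$ is now farther than $3\Lambda\rho$ from $u$, then $\pi_{t'}(z)\le N^{-3}\le\pi_t(z)/4$. Each such $z$ contributes at least $1/(60B|S|)$ to $H(t,t')^2$. These vertices therefore form at most a $240B\gamma^2\le1/(2B)$ fraction of $S$. So in round $t'$ the set $S$ suits every $r$ that has this label and has $u$ in its ball $Y$. No new set is created for such an $r$.

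Summing over labels and epochs, each vertex belongs to at most $h(\Lambda+1)E$ anchor sets of $\nu$.

Now suppose that $v$ is added to the children of $S$ on behalf of $r$. Then $v\in Y$ and $|Y|\le2|S|$. At least half of $S$ lies within $(4\Lambda+1)\rho\le Q\rho$ of $v$. By (5), the term $(\nu,v,p+1)$ has

$$\pi(S)\ge\frac{|S|}2\cdot\frac{e^{-1}}{4B|S|}\ge\frac1{22B}.$$

Let $\bar\pi$ be its distribution at the start of the current epoch. Since $\sqrt{\bar\pi(S)}\ge\sqrt{\pi(S)}-\gamma$, we get $\bar\pi(S)\ge1/(30B)$. By the preceding paragraph, a fixed $\bar\pi$ gives this much mass to at most $30Bh(\Lambda+1)E$ anchor sets. There are $h$ choices of $p$, each with at most $E$ epochs. So $v$ is added to the children of at most $30Bh^2(\Lambda+1)E^2\le B^{14}$ anchor sets. □

Under the hypothesis of the claim, depth $s$ has at most $N(2B^{14})^s$ pairs. Thus there are at most $t_{\max}$ pairs, and the initial weights of all terms sum to at most $4hN$.

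**Claim 12.** *No term ends its $E$-th epoch.*

*Proof.* Consider rounds $t<t'$. The later solution, restricted to the earlier variables, is feasible in round $t$. So is the midpoint of the two solutions. At this midpoint, with the domains of round $t$, each term of round $t$ has

$$Z=\sqrt{Z_tZ_{t'}}\sum_z\sqrt{\pi_t(z)\pi_{t'}(z)}=\sqrt{Z_tZ_{t'}}\,\bigl(1-H(t,t')^2/2\bigr).$$

Weights never decrease, and $\ln Z\ge0$ for all terms. Near-optimality in round $t$ therefore gives

$$\sum_{\text{terms of round }t}\omega_tH(t,t')^2\le\Phi_{t'}-\Phi_t+\frac1{2t_{\max}}.\tag6$$

Suppose the claim first fails in round $t^*$. Claim 11 applies to all pairs added before then, so $t^*\le t_{\max}$. Let $\Omega\ge1$ be the total weight after Step 2 of round $t^*$. Then $0\le\Phi_t\le\Lambda\Omega$ for all $t\le t^*$.

Consider the dyadic intervals $[b2^c,(b+1)2^c]\subseteq[0,t^*]$, for integers $b,c\ge0$. There are at most $2t_{\max}$ of them, with at most $L=1+\lceil\log t_{\max}\rceil=O(\Lambda)$ different lengths. Sum (6) over these intervals. The differences of $\Phi$ telescope for each length, so the total is at most $L\Lambda\Omega+1\le2L\Lambda\Omega$.

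A completed epoch $[t,t']$ has $H(t,t')\ge\gamma/2$ and splits into at most $2L$ dyadic intervals. On one of them the term has $H\ge\gamma/(4L)$, so the epoch contributes at least $\omega_t\gamma^2/(16L^2)$ to the total. Different epochs of a term use different intervals. The weight increase at the end of the epoch is $B^{-5}\omega_{t'}\le2B^{-5}\omega_t$. All weight increases thus sum to at most

$$2B^{-5}\cdot16L^2B^4\cdot2L\Lambda\Omega=\frac{64L^3\Lambda}B\,\Omega\le\frac\Omega2.$$

Hence $\Omega\le8hN$. But a term that has ended $E$ epochs has weight at least

$$B^{-30h}(1+B^{-5})^{B^6}\ge B^{-30h}2^B>8hN,$$

because $B^h=N^{O(1)}$ and $B\ge\Lambda^2$. This is a contradiction. □

The two claims bound the numbers of rounds, nodes and terms by $N^{O(1)}$. Each weight is updated fewer than $B^6$ times, so it has polynomial bit length. This proves Lemma 5. □

## B PROOF OF THEOREM 10

**Algorithm.** Fix a minimum cut in instance $j$. Its maximum flows are exactly the flows in a box: forward cut edges are saturated, backward cut edges carry zero, and every other edge lies in $[0,c^j_e]$. For an integer vector $f$, let $b_j(f)$ be its ℓ₁ distance to this box, and let $\eta_j(f)$ be its distance to $\mathcal F^*(c^j)$. Let $\iota(f)$ be the sum of the absolute imbalances at vertices other than $s,t$. We claim that

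$$\tfrac13\bigl(b_j(f)+\iota(f)\bigr)\le\eta_j(f)\le3n\bigl(b_j(f)+\iota(f)\bigr).$$

The first inequality follows from $b_j\le\eta_j$ and $\iota\le2\eta_j$.

For the second, clamp $f$ to the box to obtain $f'$, with $\iota(f')\le\iota(f)+2b_j(f)$. Identify $s$ with $t$. For any $f^*\in\mathcal F^*(c^j)$, decompose $f^*-f'$ into sign-conformal simple unit paths and cycles, with at most $\iota(f')$ paths. Adding only the paths to $f'$ restores conservation and stays in the box. So $\eta_j(f)\le b_j(f)+n\,\iota(f')$, which proves the claim.

A minimizer of $\sum_j(b_j+\iota)$ over nonnegative integer vectors is therefore a $9n$-approximation. It can be found in the manner of Theorem 9 of LBP. Identify $s$ with $t$, and join this vertex to every other vertex in both directions, at cost $k$ per unit. On the original edges, $\sum_jb_j$ is a separable convex piecewise-linear cost with integer breakpoints. An integral minimum-cost circulation gives the minimizer.

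**Hardness.** Take a 3SAT formula of size $M$ in which every literal occurs. For each occurrence of a literal, create a directed path of $L$ edges, called a *segment*. Segments have capacity one in both instances. Every other edge belongs to one instance and has capacity zero in the other.

The first instance has a unit edge from $s$ to a new vertex $u_x$, for each variable $x$. For each of the two literals of $x$, unit edges link $u_x$, the segments of that literal, and $t$ into a path. Its integral maximum flows correspond to truth assignments, and use exactly the segments of true literals.

The second instance has two new vertices $a,b$ for each clause. There are unit edges from $s$ to $a$, from $a$ to the start of each segment of the clause, from the ends of these segments to $b$, and from $b$ to $t$. There is also an edge from $b$ to $a$ of capacity two. Its integral maximum flows correspond to choosing a nonempty set of segments in each clause.

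If the formula is satisfiable, the two instances have maximum flows that agree on all segments. Predicting either flow gives total error $O(M)$. If it is unsatisfiable, any two such flows differ on an entire segment. By the triangle inequality, every prediction then has total error at least $L$. Since $n=O(ML)$, taking $L=M^c$ for a sufficiently large constant $c$ makes the gap exceed $n^{1-\epsilon}$. □
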